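\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\Ee}{E_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\title{The cost of structured memories in Hopfield models with one and two hidden layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Does structured information need a hierarchical memory? We consider Hopfield models with $N$ real feature neurons and fast hidden neurons with single-site potentials. We give families of $P=e^{\Theta(N)}$ concepts, assembled from randomly labelled strokes by checksum rules, which two hidden layers of polynomial size retrieve in time $O(\log N)$. Suppose that one hidden layer of $n$ neurons, with arbitrary real weights and potentials, keeps these concepts fixed and corrects a wrong stroke in time $T$, with final relative error at most $1/(2\sqrt T)$. We prove that, with high probability, this forces $nT^2\ge P^{1-o(1)}$. Since $P+1$ neurons suffice, a fast single layer can hardly improve on storing the concepts one by one. For arbitrary concepts made of $L$ i.i.d.\ strokes, we show that the existence of such a layer, with no runaway activity from binary inputs, yields a Hamiltonian on the strokes with at most $nT^2N^{O(L)}$ couplings that puts each concept below its cues.
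\end{abstract}

\maketitle

\section{Introduction}

An associative memory restores a stored pattern from a damaged copy. In Hopfield's model \cite{Hop}, the patterns are minima of a quadratic energy on $N$ neurons, and at most of order $N$ random patterns can be stored. Dense Associative Memories \cite{DHLUV,KH16} reach polynomial or exponential capacity through many-body interactions. Krotov and Hopfield \cite{KH21} realised them with pairwise synapses and one hidden layer, at the price of one hidden neuron per pattern. For unrelated patterns this price is natural. Patterns assembled from common parts by a few rules should be much cheaper, and Krotov \cite{Kro} proposed deeper networks in which such parts are reused.

Heydenreich, Hirsch and L\"owe \cite{HHL} formalised this picture by grouping features into \emph{strokes} and strokes into \emph{concepts}. They proved that a concept layer can repair errors at the stroke level, and they asked what a hierarchy achieves that a single hidden layer does not. Their own network still has one neuron per concept, and they argue in \cite[Section~3]{HHL} that depth alone yields no new effective Hamiltonians. This leads to the question of the present paper: \emph{Can a single hidden layer exploit the rules by which concepts are composed, or must it store the concepts by rote?}

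Counting does not settle this. A family with short rules carries little information, and one hidden layer can have exponentially many attractors with large basins \cite{CF,KKL}.

The known depth separations address a different problem. Martens, Chattopadhyay, Pitassi and Zemel \cite{MCPZ} found a distribution for which restricted Boltzmann machines need exponential size or exponential weights; see \cite{RD} for recent work on Boltzmann machines with small weights. For feedforward networks there are exponential separations with unrestricted weights, from Eldan and Shamir \cite{ES} to the depth hierarchy of Safran \cite{Saf}. In these results a distribution or a function is prescribed. A memory is free to use any energy whose flow has the right attractors, and it passes through its hidden layer many times during retrieval. We also want the correct exponent of the size as a function of the number of memories.

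Our findings are as follows. They concern real feature neurons and hidden neurons that have single-site potentials and equilibrate instantly, as in \cite[Section~2]{HHL}.

First, every concept family generated by $G$ composition rules is stored by two hidden layers of $G$ neurons each. The hidden energy is convex, and every binary cue with a unique nearest concept flows to it in time $O(\log N)$ (Theorem~\ref{thm:deep}).

Second, and this is the main result, we give families of $P=e^{\Theta(N)}$ concepts with polynomially many rules for which one hidden layer of $n$ neurons requires
\[
nT^2\ge P^{1-o(1)}
\]
(Theorem~\ref{thm:flat} and Corollary~\ref{cor:main}). Here $T$ is the time allowed for correcting one wrong stroke, with final relative error at most $1/(2\sqrt T)$, and the concepts themselves must not trigger runaway activity. The bound holds with high probability over a random labelling of the strokes, simultaneously for all weights and potentials. Rote storage uses $P+1$ neurons and $T=1$, so the exponent is optimal.

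Third, we explain the effect for arbitrary families of concepts made of $L$ i.i.d.\ strokes. If no binary input causes runaway activity, then a neuron in a single hidden layer is worth at most $T^2N^{O(L)}$ explicitly listed combinations of strokes, however many strokes there are (Theorem~\ref{thm:list}).

\medskip
\paragraph{\bf Organisation.} Section~\ref{sec:model} defines the networks and retrieval. Section~\ref{sec:eff} derives two properties of effective energies and the rote benchmark. Section~\ref{sec:hier} constructs the hierarchical memory. The separation is stated in Section~\ref{sec:res} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:gen} treats arbitrary concept families.

\section{Model and Energy Formalism}\label{sec:model}

Throughout, $N\ge2$ and $|\cdot|$ is the Euclidean norm. Let $x\in\R^N$ be the state of the feature layer, and let $y$ and $z$ be the outputs of the first and second hidden layer. The energy is
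\begin{equation}\label{eq:energy}
E(x,y,z)=\tfrac12|x|^2+\sum_jU_j(y_j)+\sum_k\widetilde U_k(z_k)-\sum_jy_j\ip{w_j}{x}-\ip{z}{Vy},
\end{equation}
with potentials $U_j,\widetilde U_k\colon\R\to\R\cup\{\infty\}$. Eliminating the fast hidden variables gives
\[
\Ee(x):=\inf_{y,z}E(x,y,z)=\tfrac12|x|^2-H(x),
\]
which we assume to be finite. As a supremum of affine functions, $H$ is convex. Without the second layer the infimum decouples, and
\begin{equation}\label{eq:flat}
H(x)=\sum_{j=1}^n\Phi_j(\ip{w_j}{x}),\qquad w_j\in\R^N,\quad\Phi_j\colon\R\to\R\text{ convex}.
\end{equation}
We call any function \eqref{eq:flat} a \emph{flat network of width $n\ge1$}. This class contains the effective energies of \cite[Section~3]{HHL}. It allows threshold, rectified, polynomial and exponential neurons, and each neuron may have its own potential. It does not contain softmax layers, whose normalisation couples the hidden neurons.

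A \emph{trajectory} is a locally absolutely continuous solution on $[0,\infty)$ of the gradient flow
\[
\dot x\in-x+\partial H(x)\qquad\text{for almost all }t,
\]
where $\partial H$ is the subdifferential. Time is thus measured in units of the time constant of the feature neurons. If $\partial H$ is bounded, trajectories exist from every initial state \cite[Chapter~2]{AC}. A \emph{fixed point} is a state with $x\in\partial H(x)$.

\begin{definition}\label{def:correct}
Let $T\ge1$. A network \emph{corrects} a cue $x_0$ to a pattern $\eta\ne x_0$ \emph{in time $T$} if some trajectory from $x_0$ satisfies
\[
|x(T)-\eta|\le\frac{|x_0-\eta|}{2}\qquad\text{and}\qquad\limsup_{t\to\infty}|x(t)-\eta|\le\frac{|x_0-\eta|}{2\sqrt T}.
\]
An input $x_0\in\{0,1\}^N$ is \emph{tame} if some trajectory from $x_0$ satisfies $\limsup_{t\to\infty}|x(t)|\le2\sqrt N$.
\end{definition}

For a trajectory that converges to $\eta$, we therefore only ask that the error be halved at time $T$. Tameness excludes runaway activity. Every binary fixed point is tame.

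\section{Effective Energies and the Rote Benchmark}\label{sec:eff}

We first turn retrieval into two static properties of the energy. The second one replaces the bound on the weights that a circuit lower bound would assume.

Along a trajectory, $H(x(\cdot))$ is locally absolutely continuous. If $p\in\partial H(x(t))$, then $H(x(\cdot))-\ip{p}{x(\cdot)}$ is minimal at $t$. Taking $p=x+\dot x$ gives $\frac{d}{dt}\Ee(x(t))=-|\dot x(t)|^2$ for almost all $t$. On a bounded trajectory, $\dot x$ therefore tends to zero along a sequence of times going to infinity. Since $\partial H$ has a closed graph, the trajectory has a limit point $x^*$ that is a fixed point, and $\Ee(x^*)\le\Ee(x(t))$ for all $t$. At any fixed point $x^*$, convexity of $H$ gives
\begin{equation}\label{eq:semi}
\Ee(x)\le\Ee(x^*)+\tfrac12|x-x^*|^2\qquad\text{for all }x\in\R^N.
\end{equation}

\begin{lemma}[Energy gap]\label{lem:gap}
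If $x_0$ is corrected to $\eta$ in time $T$, then $\Ee(x_0)-\Ee(\eta)\ge|x_0-\eta|^2/(8T)$.
\end{lemma}

\begin{proof}
Let $x^*$ be a limit point as above. By the Cauchy--Schwarz inequality,
\[
\Ee(x_0)-\Ee(x^*)\ge\int_0^T|\dot x|^2\,dt\ge\frac{|x(T)-x_0|^2}{T}\ge\frac{|x_0-\eta|^2}{4T}.
\]
By \eqref{eq:semi}, $\Ee(\eta)-\Ee(x^*)\le|x_0-\eta|^2/(8T)$.
\end{proof}

A \emph{ramp} is a function $x\mapsto f(\ip wx)$ with $f\colon\R\to[0,\infty)$ monotone.

\begin{lemma}[Normal form]\label{lem:normal}
Consider a flat network of width $n$ with at least one tame input. There are a point $x^\circ$ with $|x^\circ|\le2\sqrt N$ and ramps $\phi_1,\dots,\phi_{2n}$ such that
\begin{equation}\label{eq:normal}
\Ee(x)=\Ee(x^\circ)+\tfrac12|x-x^\circ|^2-\sum_{j=1}^{2n}\phi_j(x),
\end{equation}
and $\sum_j\phi_j(x)\le13N$ at every tame input $x$.
\end{lemma}

\begin{proof}
A tame input provides a fixed point $x^\circ$ with $|x^\circ|\le2\sqrt N$. Put $u_j=\ip{w_j}{x^\circ}$. By the sum rule for subdifferentials, $x^\circ=\sum_jp_jw_j$ with $p_j\in\partial\Phi_j(u_j)$. The function $\Phi_j(u)-\Phi_j(u_j)-p_j(u-u_j)$ is convex, nonnegative and zero at $u_j$. Its parts on $u>u_j$ and on $u<u_j$ give two ramps. All these ramps add up to $H(x)-H(x^\circ)-\ip{x^\circ}{x-x^\circ}$, which proves \eqref{eq:normal}.

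If $x$ is tame, there is a fixed point $x^*$ with $|x^*|\le2\sqrt N$ and $\Ee(x)\ge\Ee(x^*)$. By \eqref{eq:semi}, $\Ee(x^*)\ge\Ee(x^\circ)-8N$. Since $\frac12|x-x^\circ|^2\le\frac92N$, the bound follows from \eqref{eq:normal}.
\end{proof}

The benchmark is the familiar network with one cell per pattern.

\begin{proposition}[Rote storage]\label{prop:rote}
Let $\rho\in\mathbb N$, and take $P$ patterns in $\{0,1\}^N$ with pairwise Hamming distances greater than $2\rho$. There is a flat network of width $P+1$ for which all patterns are fixed points, all binary inputs are tame, and every other binary cue within Hamming distance $\rho$ of a pattern is corrected to it in time $1$.
\end{proposition}

\begin{proof}
The affine function $d_\eta(x)=\sum_i(\eta_i+(1-2\eta_i)x_i)$ equals $\|x-\eta\|_1$ on $[0,1]^N$. Put
\[
H(x)=\tfrac12\sum_ix_i+\tfrac12\sum_\eta\bigl(\rho+\tfrac12-d_\eta(x)\bigr)_+.
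\]
If $x\in[0,1]^N$ and $d_\eta(x)\le\rho$, then $\nabla H(x)=\eta$. So $\eta+e^{-t}(x_0-\eta)$ is a trajectory from every binary $x_0$ within distance $\rho$ of $\eta$. For tameness, replace the sum over $\eta$ by a maximum. The resulting function $H_0\le H$ agrees with $H$ on $[0,1]^N$, so $\partial H_0\subset\partial H$ there. All subgradients of $H_0$ lie in $[0,1]^N$. Hence its trajectories from $[0,1]^N$ stay in this cube and are trajectories of $H$.
\end{proof}

\section{A Hierarchical Memory for Rule-Generated Concepts}\label{sec:hier}

\subsection{Strokes, rules and concepts}

As in clustered memories \cite{GB}, we divide the features into $L\ge2$ \emph{slots} of size $m\ge2$, so that $N=Lm$. A \emph{dictionary} is a set $\cD\subset\{0,1\}^m$ of $M$ strokes, all of the same Hamming weight $s\ge1$. A \emph{labelling} is a bijection $\xi\colon\F\to\cD$ from an alphabet $\F$. A word $a\in\F^L$ places one stroke in each slot. The union of these strokes is the pattern
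\[
\eta(a)=(\xi(a_1),\dots,\xi(a_L))\in\{0,1\}^N.
\]

A \emph{rule system} has finitely many \emph{symbols}, each occupying a set of slots. The elementary symbols are the $LM$ pairs of a slot and a stroke, and each occupies its own slot. Every other symbol $v$ is the \emph{head} of one or more rules $v\to(v_1,\dots,v_k)$, where $k\ge2$ and the nonempty slot sets of the \emph{parts} $v_1,\dots,v_k$ partition that of $v$. We also give each elementary symbol one rule with no parts. Let $G$ be the total number of rules.

One symbol $o$, the root, occupies all slots. A \emph{derivation} chooses a rule with head $o$, then a rule for each of its parts, and so on. It uses each symbol at most once and ends with one stroke per slot. The resulting patterns are the \emph{concepts}. A plain list of concepts, as in \cite{HHL}, is the case in which $o$ is the only non-elementary symbol. With intermediate symbols, $G$ rules can generate exponentially many concepts.

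\subsection{The network}

The first hidden layer has one neuron $y_j\in[0,1]$ for each rule $j$. If $j$ is the rule of an elementary symbol, let $w_j\in\{0,1\}^N$ be its stroke placed in its slot, and let $\theta_j=s-\frac12$. For all other rules put $w_j=0$ and $\theta_j=0$. Define the matrix
\[
\Gamma_{vj}=\one\{v\text{ is the head of }j\}-\one\{v\text{ is a part of }j\}.
\]
The indicator vector $y$ of a derivation satisfies $\Gamma y=\one_o$, where $\one_v$ denotes the unit vector at $v$. Set
\[
\lambda=96N^3L^2G,\qquad\Lambda=\lambda\|\Gamma\|_{\mathrm{op}}^2,\qquad V=(\Lambda\,\mathrm{Id}-\lambda\Gamma^{\mathsf T}\Gamma)^{1/2}.
\]
The second hidden layer also has $G$ neurons. The potentials are
\[
U_j(y)=\tfrac\Lambda2y^2+(\theta_j-\lambda\Gamma_{oj})y\quad\text{on }[0,1],\qquad\widetilde U_k(z)=\tfrac12z^2,
\]
with $U_j=\infty$ outside $[0,1]$. So the first layer is clipped linear, the second is linear, and all parameters are polynomially bounded in $N$ and $G$. With $I_j(x)=\ip{w_j}{x}-\theta_j$, the energy \eqref{eq:energy} becomes
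\begin{equation}\label{eq:deep}
E(x,y,z)=\tfrac12|x|^2-\ip{I(x)}{y}+\tfrac\lambda2|\Gamma y-\one_o|^2+\tfrac12|z-Vy|^2-\tfrac\lambda2.
\end{equation}
This is jointly convex in $(y,z)$. Hence every local minimum of the hidden variables is global, and their elimination conceals no combinatorial search.

The construction combines two classical ideas: the polyhedral description of dynamic programs \cite{MRC}, and neural penalties for linear constraints \cite{TH}. Its closest relative is the structured Hopfield network of Santos, Niculae, McNamee and Martins \cite{SNMM}. That network retrieves combinations of patterns exactly, using an optimisation over a polytope as its activation function.

\section{Results for concepts with algebraic structure}\label{sec:res}

\subsection{Setup and notation}

Let $M=2^b$ and let $\F$ be the field with $M$ elements. Let
\[
\cC=\Bigl\{a\in\F^L:\sum_{l=1}^La_l\mathbf k_l=0\Bigr\},
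\]
where $r\ge1$ and $\mathbf k_1,\dots,\mathbf k_L$ span $\F^r$. The concepts are the $P=M^{L-r}$ patterns $\eta(a)$, $a\in\cC$. They are the arrangements of strokes that pass $r$ checksums, and they form a concatenated code in the sense of Forney \cite{For}. Let $d$ be the least Hamming weight of a nonzero word in the dual code $\cC^\perp$.

These concepts have a rule system with
\begin{equation}\label{eq:G}
G\le2LM^{r+1}.
\end{equation}
Indeed, for $2\le l\le L$ take one symbol on the first $l$ slots for each possible value of $\sum_{i\le l}a_i\mathbf k_i$. Its rules list the ways of obtaining this value from the previous partial sum (from the first stroke, if $l=2$) and the stroke in slot $l$. The root is the value $0$ at $l=L$.

We say that a network \emph{retrieves $\cC$ in time $T$} if every concept is tame and every cue obtained from a concept by exchanging one stroke is corrected to that concept in time $T$.

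\subsection{Retrieval with two hidden layers}

\begin{theorem}[Nearest-concept retrieval]\label{thm:deep}
Consider any rule system with $G$ rules and the network \eqref{eq:deep}, which has $2G$ hidden neurons. If $x_0\in\{0,1\}^N$ has a unique nearest concept $\eta$ in Hamming distance, then every trajectory from $x_0$ satisfies
\[
|x(t)-\eta|\le2\sqrt N\,e^{-t}\qquad\text{for all }t\ge0.
\]
Moreover, every concept is a fixed point.
\end{theorem}

\subsection{Retrieval with one hidden layer}

\begin{theorem}[Cost of a flat network]\label{thm:flat}
Let $\cD$ be any dictionary with $M=2^b\ge(4m)^4$, and choose the labelling uniformly at random. With probability at least $1-e^{-m^2}$, the following holds for all $L$, all codes $\cC$ as above with $d\ge2$, and all $T\ge1$.

Suppose that a flat network of width $n$ makes every concept tame and that, for some nonzero $e\in\F^L$, it corrects $\eta(a+e)$ to $\eta(a)$ in time $T$ for all $a\in\cC$. Then
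\begin{equation}\label{eq:main}
nT^2\ge\frac{1}{(10N)^6M^{2r}}\Bigl(\frac{M}{(4m)^4}\Bigr)^{d}.
\end{equation}
In particular, \eqref{eq:main} holds for every flat network that retrieves $\cC$ in time $T$.
\end{theorem}

The size of the hierarchy is governed by the number $r$ of checksums, whereas \eqref{eq:main} is governed by their length $d$. Reed--Solomon codes make the contrast extreme. Take $L=M$, index the slots by $l\in\F$, and put $\mathbf k_l=(1,l,\dots,l^{r-1})$. Then $\cC$ has minimum distance $r+1$, and $d=L-r+1$.

\begin{corollary}[Separation with the optimal exponent]\label{cor:main}
Fix $r\ge2$, let $L=M=2^b\to\infty$, and let $\cC$ be this Reed--Solomon code. Suppose that $m=M^{o(1)}$ and that the strokes have pairwise Hamming distances greater than $4s/(r+1)$. For a uniformly random labelling, the following hold with probability tending to one.
\begin{itemize}
\item[(i)] Two hidden layers with at most $4N^{r+2}$ neurons in total retrieve $\cC$ in time $\log(4\sqrt N)$.
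\item[(ii)] A flat network of width $P+1$ retrieves $\cC$ in time $1$.
\item[(iii)] Every flat network of width $n$ that retrieves $\cC$ in time $T$ satisfies $nT^2\ge P^{1-o(1)}$.
\end{itemize}
\end{corollary}

\begin{remark}[Two dictionaries]
(a) Let $r=2$, $s=b$ and $m=1000b$, and draw the strokes $\xi(a)$ independently and uniformly among the vectors of weight $s$. As in \cite{HHL}, they have $\Theta(\log N)$ active features. Two strokes share at least $s/3$ features with probability at most $2^s(s/m)^{s/3}=5^{-b}$. There are fewer than $4^b$ pairs, so the distance condition holds with probability tending to one. Given the set of strokes, the labelling is uniform. Here $P=2^{(1+o(1))N/1000}$, and the hierarchy has at most $4N^4$ hidden neurons.

(b) Given $\varepsilon\in(0,1)$, choose $r\ge3$ such that the binary entropy of $2/(r+1)$ is less than $\varepsilon/2$. For large even $m$, greedy selection gives an admissible dictionary with $s=m/2$ and $b=\lfloor(1-\varepsilon/2)m\rfloor$. The hierarchy still has polynomial size, while flat networks need $nT^2\ge2^{(1-\varepsilon)N}$.
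\end{remark}

\begin{remark}[Scope]
The second layer in (i) is purely quadratic. Thus a quadratic layer can have an exponential effect when it couples the neurons of a nonlinear layer, in contrast with the situation discussed in \cite[Section~3]{HHL}. The lower bound says nothing about networks with $T\ge\sqrt P$. Nor does it cover networks that are less accurate than Definition~\ref{def:correct} demands; these might keep intermediate results in small permanent displacements of the feature neurons.
\end{remark}

\section{Proofs for results in Section~\ref{sec:res}}\label{sec:proofs}

\subsection{Retrieval with two hidden layers}

We first show that a hidden state with a small penalty is close to an average of derivations.

\begin{lemma}\label{lem:flow}
For every $y\in[0,1]^G$ there is a random derivation whose indicator vector has a mean $\bar y$ with $\|y-\bar y\|_1\le2L\sqrt G\,|\Gamma y-\one_o|$.
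\end{lemma}

\begin{proof}
Let $h(j)$ be the head of rule $j$. Write $y_j=p_jt_{h(j)}$, where $(p_j)_{h(j)=v}$ is a probability vector for each symbol $v$. Let $X$ be the linear space of all vectors $(p_jt_{h(j)})_j$ with real $t$. The map $\Gamma$ is injective on $X$: if $v$ occupies the most slots among the symbols with $t_v\ne0$, then the image has entry $t_v$ at $v$.

Expand a symbol $v$ recursively, choosing rules with the probabilities $p_j$. Let $y^v$ be the mean indicator vector of the rules used. Then $y^v\in X$ and $\Gamma y^v=\one_v$. Also $\|y^v\|_1\le2L$, because the expansion is a tree with at most $L$ leaves and no unary vertex. Injectivity gives $y=\sum_v(\Gamma y)_v\,y^v$. With $\bar y=y^o$, we obtain $\|y-\bar y\|_1\le2L\|\Gamma y-\one_o\|_1$. There are at most $G$ symbols, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
By \eqref{eq:deep}, up to an additive constant,
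\begin{equation}\label{eq:max}
H(x)=\max_{y\in[0,1]^G}\Bigl\{\ip{I(x)}{y}-\tfrac\lambda2|\Gamma y-\one_o|^2\Bigr\}.
\end{equation}
The maximisers form a convex set, so $\partial H(x)$ consists of the vectors $\sum_jy_jw_j$ with $y$ a maximiser. Put $\varepsilon=1/(4\sqrt N)$ and $\kappa=2L\sqrt G$, so that $\lambda=24N^3\kappa^2$.

Let $x$ lie within distance $\varepsilon$ of the segment $[x_0,\eta]$. All concepts have the same weight, so every other concept $\eta'$ satisfies $\ip{x_0}{\eta-\eta'}\ge1$ and $\ip{\eta}{\eta-\eta'}\ge1$. Hence $\ip{x}{\eta-\eta'}\ge\frac34$. Also $|I_j(x)|\le N$ for all $j$.

Let $y$ be a maximiser at $x$, and put $\beta=|\Gamma y-\one_o|$. Let $q$ be the probability that the derivation of Lemma~\ref{lem:flow} yields a concept other than $\eta$. A derivation of a concept $\eta'$ has value $\ip{x}{\eta'}-L(s-\frac12)$ in \eqref{eq:max}. Comparing $y$ with a derivation of $\eta$ therefore gives
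\[
\tfrac34q+\tfrac\lambda2\beta^2\le N\|y-\bar y\|_1\le N\kappa\beta.
\]
It follows that $\kappa\beta\le2N\kappa^2/\lambda$ and $q\le N^2\kappa^2/\lambda$. Thus
\[
\Bigl|\sum_jy_jw_j-\eta\Bigr|\le\sqrt N(\kappa\beta+q)\le\frac{3N^{5/2}\kappa^2}{\lambda}=\frac\varepsilon2.
\]
By variation of constants, $x(t)$ is within $\varepsilon/2$ of $\eta+e^{-t}(x_0-\eta)$ as long as it stays within $\varepsilon$ of the segment. By continuity this holds for all times, so
\[
|x(t)-\eta|\le\sqrt Ne^{-t}+\varepsilon/2.
\]
This proves the assertion for $t\le t_0:=\log(8N)$, and it gives $|x(t)-\eta|\le\varepsilon$ for $t\ge t_0$.

Finally, let $|x-\eta|\le\varepsilon$. Then $I_j(x)\ge\frac14$ for the $L$ elementary symbols in $\eta$, and $I_j(x)\le-\frac14$ for all other elementary symbols. A derivation of $\eta$ attains the upper bound $\sum_j(I_j(x))_+$ in \eqref{eq:max}. Hence every maximiser agrees with it on the elementary symbols, and $\partial H(x)=\{\eta\}$. So $\eta$ is a fixed point, and $|x(t)-\eta|\le\varepsilon e^{t_0-t}=2\sqrt Ne^{-t}$ for $t\ge t_0$. Every concept is its own unique nearest concept, which gives the last assertion.
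\end{proof}

\subsection{Half-spaces and checksums}

A \emph{half-space} is a set $\{x\in\{0,1\}^N:\ip vx\ge t\}$, possibly empty or full. The superlevel sets of a ramp on $\{0,1\}^N$ are half-spaces. We use two classical facts \cite{Mur}. For $N\ge2$ there are at most $2^{N^2}$ half-spaces, and each has a representation with integers $t$ and $v_i$ such that $|v_i|\le(N+1)^{(N+1)/2}$.

We bound the correlation of a half-space with the checksums, in the tradition of the discriminator method \cite{HMPST}, and we use Fourier inversion as in \cite{GKM}. A uniform bound on this correlation would give only $n\gtrsim\sqrt P$. To reach $P$, we need a bound proportional to the square root of the measure of the half-space.

For $c\in\F$ and $u\in\cD$, put $f_c(u)=(-1)^{\mathrm{Tr}(c\,\xi^{-1}(u))}$, where $\mathrm{Tr}$ is the trace from $\F$ to the two-element field. A \emph{slab} is the intersection of $\cD$ with two half-spaces of $\{0,1\}^m$.

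\begin{lemma}[One slot]\label{lem:slot}
With probability at least $1-e^{-m^2}$, for all $c\ne0$, all slabs $Q$ and all $\omega\in\R^m$,
\begin{equation}\label{eq:slot}
\Bigl|\sum_{u\in Q}f_c(u)e^{2\pi i\ip\omega u}\Bigr|\le8m\sqrt{|Q|}.
\end{equation}
\end{lemma}

\begin{proof}
For $c\ne0$, the function $f_c$ is uniform among the sign functions on $\cD$ with sum zero. It can be sampled by matching the strokes in pairs uniformly at random and giving opposite signs within each pair, independently. Fix $Q\ne\emptyset$ and $\omega$, and condition on the matching. The sum in \eqref{eq:slot} is then a sum of independent signs with complex coefficients whose squared moduli add up to at most $2|Q|$. By Hoeffding's inequality for the real and imaginary parts, its modulus exceeds $7m\sqrt{|Q|}$ with probability at most $4e^{-49m^2/8}$.

Take a union bound over at most $2^m$ values of $c$, at most $2^{2m^2}$ slabs, and the $2^{3m^2}$ points of $2^{-3m}\mathbb Z^m$ modulo $\mathbb Z^m$. The total probability is at most $4\cdot2^{6m^2}e^{-49m^2/8}\le e^{-m^2}$. Rounding $\omega$ to this grid changes the sum by at most $2^m\cdot2\pi m2^{-3m}\le1$.
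\end{proof}

From now on we fix a labelling that satisfies \eqref{eq:slot}. Let $\nu$ be the uniform law on $\cD^L$, and put $\gamma=(4m)^2/\sqrt M\le1$.

\begin{lemma}[Relative correlation bound]\label{lem:half}
Let $c\in\F^L$ have $k\ge1$ nonzero entries. For every half-space $A$,
\[
\Bigl|\int_A\prod_{l=1}^Lf_{c_l}(u_l)\,\nu(du)\Bigr|\le N^2\gamma^k\sqrt{\nu(A)}.
\]
\end{lemma}

\begin{proof}
We may assume $A\ne\emptyset$. Choose integer weights $v=(v_1,\dots,v_L)$, $v_l\in\mathbb Z^m$, bounded as above. Then $\one_A(x)=g(\ip vx)$, where $g$ is the indicator of an interval of $K\le(N+1)^{(N+3)/2}$ integers. Fourier inversion on $\mathbb Z$ gives
\begin{equation}\label{eq:fourier}
\one_A(x)=\int_{-1/2}^{1/2}\widehat g(\tau)e^{2\pi i\tau\ip vx}\,d\tau,\qquad\int_{-1/2}^{1/2}|\widehat g(\tau)|\,d\tau\le1+\log K\le N^2,
\end{equation}
because $|\widehat g(\tau)|\le\min\{K,1/(2|\tau|)\}$. A small generic perturbation $v'$ of $v$, with the threshold lowered by $\frac12$, represents the same set $A$ and makes $\ip{v_l'}{\cdot}$ injective on $\cD$ for each $l$.

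In slot $l$, rank the strokes from $1$ to $M$ by decreasing $\ip{v'_l}{\cdot}$. For $0\le i\le b$, let $Q_{l,i}$ be the slab of strokes with rank in $[2^i,2^{i+1})$. Let $J$ be the support of $c$. Fix the strokes outside $J$, and let $A'\subset\cD^J$ be the corresponding section of $A$. The boxes $Q=\prod_{l\in J}Q_{l,i_l}$ partition $\cD^J$, and there are $(b+1)^k\le(2m)^k$ of them. On a box the exponential in \eqref{eq:fourier} factorises, so \eqref{eq:slot} gives
\[
\Bigl|\sum_{u\in Q\cap A'}\prod_{l\in J}f_{c_l}(u_l)\Bigr|\le N^2(8m)^k\sqrt{|Q|}.
\]

Only boxes that meet $A'$ contribute. If $Q$ meets $A'$, then by monotonicity $A'$ contains every tuple whose rank in each slot $l\in J$ is at most $2^{i_l}$. Hence $|A'|\ge\prod_l2^{i_l}\ge|Q|$. Summing over the boxes and dividing by $M^k$, we get
\[
\Bigl|M^{-k}\sum_{u\in A'}\prod_{l\in J}f_{c_l}(u_l)\Bigr|\le N^2\gamma^k\sqrt{|A'|/M^k}.
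\]
Now average over the strokes outside $J$ and use Jensen's inequality.
\end{proof}

\subsection{Retrieval with one hidden layer}

For $e\in\F^L$, let $\pi_e$ be the law of $\eta(a+e)$ with $a$ uniform on $\cC$. Put $\delta=M^rN^2\gamma^d$.

\begin{lemma}\label{lem:static}
Let $\Psi$ be a sum of $2n$ ramps with $\Psi\le B$ at every concept. Then, with $\alpha=\delta\sqrt{2n}$,
\[
\int\Psi\,d\pi_0-\int\Psi\,d\pi_e\le2B(\alpha+\alpha^2)\qquad\text{for all }e\in\F^L.
\]
\end{lemma}

\begin{proof}
By orthogonality of characters, $\pi_e$ has the density
\[
\sum_{c\in\cC^\perp}(-1)^{\mathrm{Tr}(\sum_lc_le_l)}\prod_{l=1}^Lf_{c_l}(u_l)
\]
with respect to $\nu$. The term $c=0$ equals $1$. There are $M^r-1$ other terms, and each has at least $d$ nonzero entries. Lemma~\ref{lem:half} gives $|\pi_e(A)-\nu(A)|\le\delta\sqrt{\nu(A)}$ for every half-space $A$. The case $e=0$ implies $\sqrt{\nu(A)}\le\sqrt{\pi_0(A)}+\delta$. Therefore
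\begin{equation}\label{eq:rel}
\pi_0(A)-\pi_e(A)\le2\delta\bigl(\sqrt{\pi_0(A)}+\delta\bigr).
\end{equation}

Write $\Psi=\sum_j\phi_j$ and $A_{j,t}=\{\phi_j>t\}$. Truncating each $\phi_j$ at $B$ leaves its $\pi_0$-integral unchanged and can only lower its $\pi_e$-integral. So the difference in the statement is at most
\[
\sum_j\int_0^B\bigl(\pi_0(A_{j,t})-\pi_e(A_{j,t})\bigr)dt\le2\delta\sum_j\int_0^B\sqrt{\pi_0(A_{j,t})}\,dt+4nB\delta^2,
\]
by \eqref{eq:rel}. We have $\sum_j\int_0^B\pi_0(A_{j,t})\,dt=\int\Psi\,d\pi_0\le B$. By the Cauchy--Schwarz inequality, the last sum in the display is thus at most $B\sqrt{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Work on the event of Lemma~\ref{lem:slot}, which does not depend on $L$, $\cC$ or the network. Let $\Psi$ be the sum of the ramps in Lemma~\ref{lem:normal}. Then $\Psi\le13N$ at all concepts. Since $d\ge2$, each single slot is uniform on $\cD$ under both $\pi_0$ and $\pi_e$. The quadratic term in \eqref{eq:normal} is a sum over slots, so it has the same mean under both laws. Lemmas~\ref{lem:gap} and~\ref{lem:static} give
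\[
\frac1{8T}\le\int\Ee\,d\pi_e-\int\Ee\,d\pi_0=\int\Psi\,d\pi_0-\int\Psi\,d\pi_e\le26N(\alpha+\alpha^2).
\]
If $\alpha\le1$, this yields $\alpha\ge1/(416NT)$. If $\alpha>1$, the same bound is trivial. Hence $nT^2\ge10^{-6}N^{-2}\delta^{-2}$, which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Distinct concepts differ in at least $r+1$ slots, so their Hamming distance exceeds $4s$. Exchanging one stroke changes at most $2s$ features. Thus (i) follows from Theorem~\ref{thm:deep} and \eqref{eq:G}, and (ii) follows from Proposition~\ref{prop:rote} with $\rho=2s$. For (iii), the logarithm of the right-hand side of \eqref{eq:main} is
\[
(L-r+1)\bigl(\log M-4\log(4m)\bigr)-O(\log M)=(1-o(1))\log P.\qedhere
\]
\end{proof}

\begin{remark}[Binary feature neurons]
Lemma~\ref{lem:static} involves no dynamics, so it also applies to restricted Boltzmann machines. In the setting of Corollary~\ref{cor:main}, let $H$ be a differentiable flat network whose feedback satisfies $|\nabla H|\le R$ at every concept. Suppose that exchanging a stroke of a concept raises $\Ee$ on average by at least $\Delta\in(0,R]$. Subtracting from $H$ its tangent at one concept leaves a sum of $2n$ ramps, which by convexity is at most $2R\sqrt N$ at all concepts. The argument above then gives $n\ge(\Delta/R)^2P^{1-o(1)}$.
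\end{remark}

\section{Arbitrary Concept Families}\label{sec:gen}

We now drop the slots and the algebra and let strokes overlap, as in \cite{HHL}. We show that a flat network can only do what a short list of stroke combinations can do. The price of this generality is a factor $N^{O(L)}$ and the assumption that all binary inputs are tame.

\subsection{Setup and notation}

Let $\xi^1,\dots,\xi^M\in\{0,1\}^N$ be i.i.d.\ strokes with an arbitrary law, and let $L<M$. For an $L$-set $S\subset\{1,\dots,M\}$, put $\eta^{(S)}=\bigvee_{\mu\in S}\xi^\mu$. A \emph{task} is a deterministic set $\mathcal T$ of pairs $(S',S)$ of $L$-sets. A network \emph{solves $\mathcal T$ in time $T$} if all binary inputs are tame and, for each pair, $\eta^{(S')}$ differs from $\eta^{(S)}$ and is corrected to it in time $T$. The network may depend on the strokes in any way.

A \emph{stroke Hamiltonian} is a function $\mathcal H(S)=\sum_{F\subset S}g_F$, with real couplings $g_F$ indexed by the nonempty sets $F$ of at most $L$ stroke indices.

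\subsection{Reduction to a list of stroke combinations}

\begin{theorem}\label{thm:list}
Suppose that, with probability at least $p>0$, some flat network of width $n$ solves $\mathcal T$ in time $T$. Then there is a deterministic stroke Hamiltonian with $\mathcal H(S')\ge\mathcal H(S)+1$ for all $(S',S)\in\mathcal T$ and
\[
\sum_Fg_F^2\le K:=10^5\,n\,(T/p)^2\,(2N)^{2L+3}.
\]
Consequently, there is one with gap $\frac12$ and at most $4^{L+2}K$ nonzero couplings.
\end{theorem}

The point is that $K$ does not depend on $M$, although there are of order $M^L$ possible couplings. The statement is in the spirit of the lifting theorems of communication complexity \cite{GLMWZ}. The proof averages the network over the strokes and uses the Hoeffding decomposition and symmetrisation. It also uses Bonami's inequality \cite[Theorem~9.21]{OD}: a polynomial $Z$ of degree $k$ in independent uniform signs satisfies $\|Z\|_q\le(q-1)^{k/2}\|Z\|_2$ for $q\ge2$.

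\begin{proof}
Put $J=2(n+N)$ and $B=18N$. Let $\mathcal N$ be the class of functions $\sum_{j\le J}\pm\phi_j$ on $\{0,1\}^N$, where the $\phi_j$ are ramps with $\sum_j\phi_j\le B$ on $\{0,1\}^N$. For each realisation $\xi$ that admits a solving network, choose one and set $\Psi^\xi=\Ee-\Ee(x^\circ)$, with $x^\circ$ from Lemma~\ref{lem:normal}. The term $\frac12|x-x^\circ|^2$ is a sum of $2N$ ramps and is at most $5N$, so $\Psi^\xi\in\mathcal N$. For all other realisations set $\Psi^\xi=0$. By Lemma~\ref{lem:gap},
\begin{equation}\label{eq:avg}
\E\Psi^\xi(\eta^{(S')})-\E\Psi^\xi(\eta^{(S)})\ge\frac p{8T}\qquad\text{for }(S',S)\in\mathcal T.
\end{equation}

For a fixed function $\Psi$ and $0\le k\le L$, let $\Psi_k(u_1,\dots,u_k)$ be the mean of $\Psi$ at the union of $u_1,\dots,u_k$ and $L-k$ fresh independent strokes. Let $\tilde\xi$ be an independent copy of $\xi$, and write $\xi^I=(\xi^\mu)_{\mu\in I}$. For $|F|\le L$, put
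\[
D_F\Psi=\sum_{I\subset F}(-1)^{|F\setminus I|}\,\Psi_{|F|}(\xi^I,\tilde\xi^{F\setminus I}),\qquad c_F=\E D_F\Psi^\xi.
\]
Averaging over $\tilde\xi$ turns $D_F\Psi$ into $\sum_{I\subset F}(-1)^{|F\setminus I|}\Psi_{|I|}(\xi^I)$. M\"obius inversion therefore gives $\sum_{F\subset S}c_F=\E\Psi^\xi(\eta^{(S)})$. The term $F=\emptyset$ does not depend on $S$. So by \eqref{eq:avg}, the couplings $g_F=8Tc_F/p$ have the required gap.

To bound them, fix $1\le k\le L$ and real numbers $(a_F)_{|F|=k}$ with $\sum_Fa_F^2=1$. Exchanging $\xi^\mu$ and $\tilde\xi^\mu$ preserves the joint law. It reverses the sign of $D_F\Psi$ if $\mu\in F$ and leaves it unchanged otherwise. With independent uniform signs $\epsilon_\mu$ and $\epsilon_F=\prod_{\mu\in F}\epsilon_\mu$, we obtain
\begin{equation}\label{eq:sym}
\sum_Fa_Fc_F\le\E\sup_{\Psi\in\mathcal N}\sum_Fa_FD_F\Psi=\E\sup_{\Psi\in\mathcal N}\sum_Fa_F\epsilon_FD_F\Psi.
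\end{equation}

Condition on $\xi$ and $\tilde\xi$. For a half-space $A$, put
\[
Z_A=\sum_Fa_F\epsilon_FD_F\one_A,\qquad\sigma_A^2=\sum_Fa_F^2(D_F\one_A)^2,
\]
and let $Y=\max_A|Z_A|/\sigma_A$, with $0/0=0$. Bonami's inequality with $q=N^2$ and the count of half-spaces give $\E Y\le(2^{N^2})^{1/q}q^{k/2}=2N^k$.

Now let $\Psi=\sum_j\pm\phi_j\in\mathcal N$ and $A_{j,t}=\{\phi_j>t\}$. Since $0\le(\one_A)_k\le1$,
\[
(D_F\one_A)^2\le2^k\sum_{I\subset F}(\one_A)_k(\xi^I,\tilde\xi^{F\setminus I}).
\]
Moreover, $\sum_j\int_0^B\one_{A_{j,t}}\,dt=\sum_j\phi_j\le B$. Hence $\sum_j\int_0^B\sigma_{A_{j,t}}^2\,dt\le4^kB$. By the Cauchy--Schwarz inequality,
\[
\sum_Fa_F\epsilon_FD_F\Psi\le Y\sum_j\int_0^B\sigma_{A_{j,t}}\,dt\le Y\,2^kB\sqrt J.
\]
Insert this in \eqref{eq:sym} and optimise over $a$. This gives $\sum_{|F|=k}c_F^2\le4JB^2(2N)^{2k}$. Summing over $k$ and using $J\le4nN$, we find
\[
\sum_Fg_F^2\le64\,(T/p)^2\cdot8JB^2(2N)^{2L}\le K.
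\]

Finally, delete all couplings with $|g_F|<2^{-L-2}$. This changes each value of $\mathcal H$ by at most $\frac14$, and at most $4^{L+2}K$ couplings remain.
\end{proof}

\subsection{Concepts with small overlaps}

The retrieval theorem of \cite{HHL} uses concepts that share at most $t$ strokes with the target. The densest possible families with all overlaps at most $t$ are the \emph{Steiner systems}, in which every set of $t+1$ strokes lies in exactly one concept. For fixed $L$ and $t$, they exist for all large $M$ that satisfy the natural divisibility conditions \cite{Kee}. The next bound holds for all of them, however regular they are.

\begin{corollary}\label{cor:steiner}
Let the $P$ concepts form a Steiner system with $1\le t+1<L$. Let $\mathcal T$ consist of all pairs $(S',S)$ in which $S$ is a concept and $|S\cap S'|=L-1$. If, with probability at least $p$, some flat network of width $n$ solves $\mathcal T$ in time $T$, then
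\[
nT^2\ge10^{-5}p^2\,(4N)^{-2L-3}\,P.
\]
\end{corollary}

\begin{proof}
Let $S$ be a uniform concept. Obtain $S'$ by replacing a uniform element of $S$ by a uniform element outside $S$. Put $\pi_F=\mathbb P(F\subset S)$ and $\pi'_F=\mathbb P(F\subset S')$.

Let $|F|\le t+1$. By the Steiner property and inclusion--exclusion, $S\cap F$ has the same law as for a uniform $L$-set. The probability $\mathbb P(F\subset S'\mid S)$ depends only on $|S\cap F|$, and the replacement preserves the uniform law on $L$-sets. Hence $\pi_F=\pi'_F$. For $|F|=t+1$ both equal $1/P$, so for larger $F$ both are at most $1/P$. Therefore
\[
\sum_F(\pi'_F-\pi_F)^2\le\frac1P\sum_F(\pi_F+\pi'_F)\le\frac{2^{L+1}}P.
\]
Theorem~\ref{thm:list} gives $1\le\sum_Fg_F(\pi'_F-\pi_F)\le(2^{L+1}K/P)^{1/2}$, which implies the claim.
\end{proof}

\begin{remark}[Sharpness for sparse strokes]
Fix $L$ and $t\le L-3$, and let the strokes be uniform among the vectors of weight $s=\lceil\log N\rceil$. Suppose that $\log M/\log N\to\infty$ and $\log M=o(\log^2N)$. Two strokes share at least $\varepsilon s$ features with probability at most $2^s(s/N)^{\varepsilon s}$, so with high probability all pairwise overlaps are $o(s)$. Distinct concepts then have Hamming distance at least $(6-o(1))s$, and Proposition~\ref{prop:rote} with $\rho=2s$ solves $\mathcal T$ with $P+1$ neurons. Since $P=\Theta(M^{t+1})$, Corollary~\ref{cor:steiner} shows that for $p=\frac12$ and $T=P^{o(1)}$ the least possible width is $P^{1-o(1)}$.
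\end{remark}

\end{document}
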